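# Finite Reducibility under All Parametrizations in Generalized Semi-Infinite Programming: A Necessary and Sufficient Second-Order Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduction approach replaces a semi-infinite constraint, near a feasible point $x_0$, by finitely many constraints attached to moving indices. We determine exactly which lower level problems at $x_0$ guarantee such a reduction for every smooth dependence of the data on the state variables. The index set is bounded and defined by finitely many inequalities, the data are twice continuously differentiable, and the reduced problem may be disjunctive. No constraint qualification is assumed. The answer is a finite list of conditions on gradients and Hessians at each active index. It admits nonunique or missing Lagrange multipliers, as well as bifurcating indices. If it fails, some problem with two state variables and the same lower level problem at $x_0$ has no reduction by finitely many Lipschitz indices, and the boundary of its feasible set is not covered by finitely many $C^{1,1}$ curves. We also characterize the lower level problems whose optimal value is, under every parametrization, a finite maximum of $C^{1,1}$ functions. For $C^3$ data the new condition yields second-order optimality conditions.

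**Mathematics Subject Classifications (2020):** 90C34, 90C31, 90C46.

**Key words:** generalized semi-infinite programming, reduction ansatz, disjunctive optimization, optimal value function, second-order optimality conditions.

## 1. Introduction

We study the *generalized semi-infinite optimization problem*

$$\text{Minimize } f(x) \text{ subject to } x\in S:=\{x\in\mathbb R^n \mid g(x,y)\le 0,\ y\in Y(x)\}, \tag{1.1}$$

with the index set

$$Y(x):=\{y\in B \mid h_j(x,y)\le 0,\ j=1,\dots,q\}.$$

Here $B\subset\mathbb R^k$ is a large closed ball, which only serves to keep the index sets bounded. To a feasible point $x_0$ belongs the *lower level problem*

$$\text{Maximize } g(x_0,y) \text{ subject to } y\in Y(x_0). \tag{1.2}$$

Much of the local theory of (1.1) rests on the possibility of testing feasibility at finitely many moving indices. We use this notion in a wide sense.

DEFINITION 1.1. Problem (1.1) is *reducible* at $x_0$ if there are a neighborhood $U$ of $x_0$ and Lipschitz maps $y_1,\dots,y_N:U\to\mathbb R^k$ such that

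$$S\cap U=\{x\in U \mid g(x,y_\ell(x))\le 0 \text{ or } y_\ell(x)\notin Y(x),\ \ \ell=1,\dots,N\}. \tag{1.3}$$

Several maps may start at the same active index, and they may leave $Y(x)$. Thus (1.3) covers feasible sets that have re-entrant corners or are not closed.

A *reduction ansatz* is a hypothesis on problem (1.2) that ensures reducibility. Such a hypothesis does not see how the data depend on $x$, so it has to work for every parametrization of (1.2). Our goal is to find the weakest one.

The result is as follows. At an active index, consider $g$ together with the functions $-h_j$ of the active constraints. Take any collection of at most $k+1$ of these functions whose $y$-gradients have $0$ in their convex hull. We require that

- these gradients are affinely independent, and
- on their common null space, the corresponding convex combination of the Hessians is negative definite or has a positive eigenvalue.

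For $C^2$ data, this holds at all active indices if and only if every parametrization of (1.2) is reducible (Corollary 4.1). An individual parametrization can still be reducible when the condition fails.

The paper is arranged as follows. Section 2 treats max-min functions, and Section 3 states and discusses the assumptions. Section 4 proves the characterization. Section 5 draws consequences for the optimal value function and for second-order optimality conditions. Section 6 contains examples.

The reduction approach goes back to Wetterling [21] and Hettich and Jongen [7]; see also [18]. For (1.1) it was developed by Hettich and Still [8] and Klatte [11], under the linear independence constraint qualification (LICQ) and the strong second-order sufficient condition (SSOSC) for (1.2). Disjunctive versions were introduced by Stein [20], by Günzel, Jongen and Stein [6] (the symmetric reduction ansatz) and by Jongen and Shikhman [10] (its nonsmooth extension). These are sufficient conditions, and they are the closest predecessors of our result. We take the symmetric treatment of $g$ and $-h_j$ from [6].

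In parametric optimization, LICQ and SSOSC characterize Lipschitz behavior of a *single* primal-dual solution [3]. Ralph and Dempe [15] obtain a piecewise smooth solution under a constant rank condition, which depends on the parametrization.

Rückmann and Shapiro [17] derived second-order conditions for (1.1) that avoid reduction. Related conditions for bilevel and minimax problems are given in [13, 14]. The present work started from Example 5.1 of [17]. There SSOSC fails and the active index bifurcates, yet the feasible set has a finite description. This raises the question of where reducibility really ends. We will see that this example is the only exceptional member of a natural one-parameter family.

## 2. General Discussion of Max-Min Functions

Let $c_0,\dots,c_q$ be $C^r$ functions of $(x,y)\in\mathbb R^n\times\mathbb R^k$, with $r\ge2$. Put

$$\gamma(x,y):=\min_{0\le i\le q}c_i(x,y),\qquad \sigma(x):=\max_{y\in B}\gamma(x,y),\qquad M(x):=\arg\max_{y\in B}\gamma(x,y).$$

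The function $\sigma$ is locally Lipschitz, and $M$ has closed graph and is upper semicontinuous.

At a point $(x,y)$ let $I(x,y):=\{i \mid c_i(x,y)=\gamma(x,y)\}$. Define the set of multipliers

$$A(x,y):=\Big\{\alpha\in\mathbb R^{q+1}_+ \;\Big|\; \operatorname{supp}\alpha\subset I(x,y),\ \sum_i\alpha_i=1,\ \sum_i\alpha_i\nabla_yc_i(x,y)=0\Big\}$$

and, for $J\subset I(x,y)$,

$$\begin{aligned}
H(x,y,\alpha)&:=\textstyle\sum_i\alpha_i\nabla^2_{yy}c_i(x,y),\\
T_J(x,y)&:=\{\zeta \mid \zeta^T\nabla_yc_i(x,y)=0,\ i\in J\},\\
Z(x,y)&:=\{\zeta \mid \zeta^T\nabla_yc_i(x,y)\ge0,\ i\in I(x,y)\}.
\end{aligned}$$

We omit $(x,y)$ when it is clear from the context. We call $J$ *independent* if the vectors $\nabla_yc_i$, $i\in J$, are affinely independent. A quadratic form on $\{0\}$ counts as negative definite.

DEFINITION 2.1. Fix a point $(x,y)$.

(i) A set $J\subset I$ is *critical* if $|J|\le k+1$ and some $\alpha\in A$ is supported in $J$.

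(ii) A critical set $J$ is *basic* if it is independent and, for this $\alpha$, $H(\alpha)$ is negative definite on $T_J$.

(iii) A triple $(J,\alpha,E)$ is *admissible* if $J$ is critical, $\alpha\in A$ is supported in $J$, and $E$ is a subspace of $T_J$ of dimension $k+1-|J|$ on which $H(\alpha)$ is negative semidefinite.

An independent critical set $J$ supports exactly one multiplier, denoted by $\alpha^J$. The affine hull of its gradients contains $0$, and hence

$$\dim T_J=k+1-|J|. \tag{2.1}$$

Admissibility passes to limits. Indeed, suppose that along a sequence of points the values, $y$-gradients and $y$-Hessians of the functions converge. By compactness of the simplex and of the Grassmannian, any corresponding sequence of admissible triples has a subsequence, with constant $J$, that converges to an admissible triple for the limiting data.

We need two standard facts.

**(F1)** If $y$ is a local maximizer of $\gamma(x,\cdot)$ and $I$ is independent, then $A=\{\alpha\}$ and $H(\alpha)$ is negative semidefinite on $Z$. In particular, $(I,\alpha,T_I)$ is admissible.

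These are the first- and second-order necessary conditions for maximizing $z$ subject to $z\le c_i(x,y)$, $i=0,\dots,q$. Independence of $I$ is LICQ for that problem.

**(F2)** Fix $x$. After adding almost any tuple of affine functions of $y$ to $(c_0,\dots,c_q)$, the set $I(x,y)$ is independent for every $y$.

Statements of this kind go back to [19]. For a direct proof, consider the values and gradients of the perturbed functions at $y$. They form a vector in a space of dimension $D=(q+1)(k+1)$. If $I$ is not independent, then some $j+1$ of the functions, $1\le j\le k+1$, have equal values and affinely dependent gradients. This defines an algebraic set of codimension $j+(k+1-j)=k+1$. The affine tuple, which also has $D$ coefficients, is a $C^1$ function of $y$ and of this vector. So the exceptional tuples lie in a $C^1$ image of finitely many manifolds of dimension at most $D-1$, which is a null set.

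The next lemma is a variant of Arutyunov's necessary condition [1] in which at most $k+1$ functions are used.

LEMMA 2.1. *At every local maximizer $y$ of $\gamma(x,\cdot)$ there is an admissible triple.*

*Proof.* Subtract $\|\cdot-y\|^4$ from all $c_i(x,\cdot)$. This leaves derivatives up to order two at $y$ unchanged, and makes $y$ the unique maximizer on a small ball. Now add affine tuples as in (F2) that tend to zero. The perturbed maximizers on this ball tend to $y$, and by (F1) they carry admissible triples. Pass to the limit. □

LEMMA 2.2. *Let $J$ be basic at $(\bar x,\bar y)$. For $x$ near $\bar x$, the system*

$$c_i(x,y)=z\ \ (i\in J),\qquad \sum_{i\in J}\alpha_i\nabla_yc_i(x,y)=0,\qquad \sum_{i\in J}\alpha_i=1 \tag{2.2}$$

*has a unique solution $(y_J(x),z_J(x),\alpha(x))$ near $(\bar y,\gamma(\bar x,\bar y),\alpha^J)$. It is of class $C^{r-1}$. Moreover, $z_J$ is of class $C^r$ and*

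$$\nabla z_J(x)=\sum_{i\in J}\alpha_i(x)\nabla_xc_i(x,y_J(x)). \tag{2.3}$$

*Proof.* An element $(\zeta,z',\alpha')$ of the kernel of the Jacobian satisfies

$$\zeta^T\nabla_yc_i=z'\ \ (i\in J),\qquad H(\alpha^J)\zeta+\sum_i\alpha_i'\nabla_yc_i=0,\qquad \sum_i\alpha'_i=0.$$

Averaging the first equations with the weights $\alpha^J$ gives $z'=0$, so $\zeta\in T_J$. The second equation then gives $\zeta^TH(\alpha^J)\zeta=0$, so $\zeta=0$. Independence gives $\alpha'=0$. Hence the implicit function theorem applies.

Formula (2.3) follows by differentiating the first equations in (2.2) and averaging with the weights $\alpha(x)$. Its right-hand side is of class $C^{r-1}$. □

## 3. Assumptions

We return to problem (1.1) and a point $x_0\in S$. The following assumptions are in force from now on.

**(A1)** The functions $g,h_1,\dots,h_q$ are of class $C^r$, where $r\ge2$.

**(A2)** $Y(x_0)\subset\operatorname{int}B$, and the set of active indices $Y_0:=\{y\in Y(x_0)\mid g(x_0,y)=0\}$ is nonempty.

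If $Y_0$ is empty, then $x_0$ is an interior point of $S$ and there is nothing to reduce. We do not assume that $Y_0$ is finite, or that $Y(x)\neq\emptyset$ for $x\ne x_0$.

A *parametrization* of (1.2) is any family of $C^r$ functions $\tilde g(x,y)$, $\tilde h_j(x,y)$, with $x$ of any finite dimension, that coincide with $g(x_0,\cdot)$, $h_j(x_0,\cdot)$ at a reference point. Statements about a parametrization refer to a neighborhood of that point.

We apply Section 2 with

$$c_0:=g,\qquad c_j:=-h_j,\quad j=1,\dots,q.$$

Then $\sigma(x_0)=0$, $M(x_0)=Y_0$, and $M(x)\subset\operatorname{int}B$ for $x$ near $x_0$. Furthermore,

$$\{x \mid \sigma(x)<0\}\subset S\subset\{x \mid \sigma(x)\le0\}. \tag{3.1}$$

For $\bar y\in Y_0$, the set $A(x_0,\bar y)$ consists of the normalized Fritz John multipliers of (1.2).

We say that **condition (R)** holds if the following is true at $(x_0,\bar y)$ for every $\bar y\in Y_0$.

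**(R1)** Every critical set is independent.

**(R2)** For every critical set $J$, the restriction of $H(\alpha^J)$ to $T_J$ is negative definite or has a positive eigenvalue.

At a given $\bar y$ this amounts to finitely many tests of linear programming and linear algebra. Condition (R) holds if each active index is of one of the following three types.

1. *LICQ and SSOSC hold.* Under LICQ the linear relations among the gradients $\nabla_yc_i$, $i\in I$, are the multiples of the unique $\alpha\in A$. Hence $I$ is independent and (R1) holds. Every critical set contains $J_+:=\operatorname{supp}\alpha$, and SSOSC says that $H(\alpha)$ is negative definite on $T_{J_+}$. This gives (R2).

2. *The set $I$ is basic and $\alpha^I$ is positive on $I$.* This is the symmetric reduction ansatz [6]. Here $I$ is the only critical set.

3. *No $k$ or fewer of the gradients $\nabla_yc_i$, $i\in I$, have $0$ in their convex hull.* By Carathéodory's theorem every critical set is then independent, and $T_J=\{0\}$. The multipliers need not be unique; compare [10].

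Section 6 gives problems that satisfy (R) and are of none of these types.

For the negative results we also use a property of the set $S$ itself, which makes no reference to indices. We say that $S$ has a *piecewise $C^{1,1}$ boundary* at $x_0$ if, near $x_0$, its boundary is contained in the union of the zero sets of finitely many $C^{1,1}$ functions with nonvanishing gradients.

## 4. Finite Reducibility in Generalized Semi-Infinite Programming

A *basic pair* is a pair $\beta=(\bar y,J)$ with $\bar y\in Y_0$ and $J$ basic at $(x_0,\bar y)$. We write $y_\beta$, $z_\beta$ for the corresponding maps of Lemma 2.2.

THEOREM 4.1. *Suppose that (A1), (A2) and (R) hold. Then there are finitely many basic pairs. For every $x$ near $x_0$ and every $y\in M(x)$ there is a basic pair $\beta$ with $y=y_\beta(x)$ and $\sigma(x)=z_\beta(x)$. In particular,*

$$\sigma(x)=\max_\beta\ \min_{0\le i\le q}\ c_i(x,y_\beta(x)), \tag{4.1}$$

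*and (1.3) holds with the $C^{r-1}$ maps $y_\beta$.*

*Proof.* Let $x_\nu\to x_0$ and $y_\nu\in M(x_\nu)$. By Lemma 2.1 there are admissible triples at $(x_\nu,y_\nu)$. After passing to a subsequence, $y_\nu\to\bar y\in Y_0$, and the triples $(J,\alpha_\nu,E_\nu)$ converge to an admissible triple $(J,\alpha,E)$ at $(x_0,\bar y)$.

By (R1) and (2.1), we have $\alpha=\alpha^J$ and $E=T_J$. By (R2), the pair $\beta=(\bar y,J)$ is basic. Since $(y_\nu,\sigma(x_\nu),\alpha_\nu)$ solves (2.2), Lemma 2.2 gives $y_\nu=y_\beta(x_\nu)$ and $\sigma(x_\nu)=z_\beta(x_\nu)$ for large $\nu$ in the subsequence.

Taking $x_\nu=x_0$, we see that every sequence in $Y_0$ has a constant subsequence. So $Y_0$ is finite, and hence so is the set of basic pairs. The assertion about $M(x)$ now follows by contradiction, and it implies (4.1).

Let $x\notin S$ be near $x_0$. Then $M(x)$ contains a point $y\in Y(x)$ with $g(x,y)>0$. Indeed, if $\sigma(x)>0$, every point of $M(x)$ has this property. If $\sigma(x)=0$, every point with this property lies in $M(x)$. This $y$ is one of the $y_\beta(x)$, so $x$ does not belong to the right-hand side of (1.3). The other inclusion is trivial. □

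We turn to the converse. The difficulty is that $S$ only records *global* maximizers, so a degenerate critical set might remain hidden behind the others. We have to show that this cannot happen.

Let $\mathcal P$ be the space of $(q+1)$-tuples $p=(p_0,\dots,p_q)$ of polynomials of degree at most two in $y$, with the Euclidean norm of the coefficients. Put

$$c_i(p,y):=c_i(x_0,y)+p_i(y),$$

and use the notation of Section 2 with $p$ in place of $x$. Vectors $a\in\mathbb R^{q+1}$ are regarded as constant tuples.

We call $p$ *regular* if $M(p)$ is a single point $y(p)\in\operatorname{int}B$, the set $J=I(p,y(p))$ is basic, and $\alpha^J$ is positive on $J$.

Let $p$ be regular and $p'$ close to $p$. Every $y'\in M(p')$ is close to $y(p)$ and satisfies $I(p',y')\subset J$. Its multipliers are close to $\alpha^J$, hence positive on $J$. Therefore $I(p',y')=J$ and $y'=y_J(p')$. It follows that the regular parameters form an open set, on which $y(\cdot)$ is $C^1$ and $\sigma$ is $C^2$.

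By (2.3), the derivative of $\sigma$ in the direction $(b^Ty,\dots,b^Ty)\in\mathcal P$ equals $b^Ty(p)$. Hence, at regular $p$,

$$\|Dy(p)\|\le \text{const}\cdot\|\nabla^2\sigma(p)\|. \tag{4.2}$$

LEMMA 4.1. *Let $\hat y\in M(p)\cap\operatorname{int}B$, and let $(J,\alpha,E)$ be admissible at $(p,\hat y)$. Suppose that $H(p,\hat y,\alpha)$ is negative semidefinite on $Z(p,\hat y)$. Then there are regular $p_\nu\to p$ with*

$$y(p_\nu)=\hat y,\qquad I(p_\nu,\hat y)=J,\qquad T_J(p_\nu,\hat y)=E,$$

*whose multipliers tend to $\alpha$.*

*Proof.* We may assume that $\hat y=0$ and $\sigma(p)=0$. Put $b_i:=\nabla_yc_i(p,0)$. For $i\in J$ these vectors lie in $E^\perp$, which has dimension $|J|-1$.

Choose probability vectors $\alpha^\nu\to\alpha$ with support exactly $J$. Choose affinely independent vectors $b_i^\nu\in E^\perp$, $i\in J$, such that

$$b^\nu_i\to b_i,\qquad \sum_{i\in J}\alpha_i^\nu b_i^\nu=0.$$

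To obtain them, take any affinely independent approximations in $E^\perp$ and subtract their $\alpha^\nu$-weighted mean. They span $E^\perp$. Put $b_i^\nu:=b_i$ for $i\notin J$. Fix $\rho>0$ and define

$$c_i^\nu(y):=c_i(p,y)+(b_i^\nu-b_i)^Ty-\rho\|y\|^2.$$

We claim that, for large $\nu$,

$$\min_{0\le i\le q}c_i^\nu(y)<0\quad\text{for all } y\in B\setminus\{0\}. \tag{4.3}$$

Otherwise, along a subsequence there are $y_\nu\in B\setminus\{0\}$ with $c_i^\nu(y_\nu)\ge0$ for all $i$. Since $\gamma(p,\cdot)\le0$ on $B$, we get $\rho\|y_\nu\|\le\max_i\|b_i^\nu-b_i\|\to0$. We may assume that $y_\nu/\|y_\nu\|\to\zeta$. Dividing $c_i^\nu(y_\nu)\ge0$ by $\|y_\nu\|$ for $i\in I(p,0)$ shows that $\zeta\in Z(p,0)$. The function $\sum_i\alpha_i^\nu c_i^\nu$ vanishes at $0$ together with its gradient. Therefore

$$0\le\frac{2}{\|y_\nu\|^2}\sum_i\alpha_i^\nu c_i^\nu(y_\nu)\ \longrightarrow\ \zeta^TH(p,0,\alpha)\zeta-2\rho<0.$$

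This contradiction proves (4.3).

For large $\nu$ the matrix $\sum_i\alpha_i^\nu\nabla^2c_i^\nu(0)$ is negative definite on $E$. Since $\alpha^\nu$ is positive on $J$, we have $E=\{\zeta \mid \zeta^Tb_i^\nu\ge0,\ i\in J\}$. The argument just given, now with $\nu$ fixed, shows that $\min_{i\in J}c^\nu_i<0$ in a punctured neighborhood of $0$. On the rest of $B$, the minimum in (4.3) is bounded away from zero.

So we can add a small constant $\varepsilon>0$ to the functions $c_i^\nu$, $i\notin J$, without destroying (4.3). The resulting parameter is regular, with maximizer $0$, active set $J$, null space $E$ and multiplier $\alpha^\nu$. It remains to take $\rho$ small, then $\nu$ large, and then $\varepsilon$ small. □

LEMMA 4.2. *Suppose that $Dy$ is bounded on the regular parameters in an open set $W\subset\mathcal P$. Then there is $\kappa>0$ such that the following holds whenever $p\in W$, $\hat y$ and $(J,\alpha,E)$ satisfy the hypotheses of Lemma 4.1.*

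(a) *For every $a\in\mathbb R^J$ there is $\zeta$ with $\|\zeta\|\le\kappa\|a\|$ such that $\zeta^T\nabla_yc_i(p,\hat y)+a_i$ does not depend on $i\in J$.*

(b) *$\zeta^TH(p,\hat y,\alpha)\zeta\le-\|\zeta\|^2/\kappa$ for all $\zeta\in E$.*

*Moreover, if any admissible triple satisfies (a) and (b), then its set $J$ is basic.*

*Proof.* Properties (a) and (b) pass to limits. By Lemma 4.1 it therefore suffices to prove them for regular $p\in W$, with $J=I(p,\hat y)$ and $E=T_J$.

Differentiate (2.2) in the direction with components $a_i+b^T(y-\hat y)$ for $i\in J$ and $0$ for $i\notin J$. The derivative $(\zeta,z',\alpha')$ satisfies

$$\zeta^T\nabla_yc_i+a_i=z'\ \ (i\in J),\qquad H\zeta+\sum_{i\in J}\alpha_i'\nabla_yc_i+b=0.$$

By hypothesis, $\|\zeta\|\le\kappa(\|a\|+\|b\|)$ with a uniform constant $\kappa$. The choice $b=0$ gives (a).

Now take $a=0$ and $b\in E$. Then $z'=0$, $\zeta\in E$ and $H\zeta+b\in E^\perp$. So the restriction of $H$ to $E$, which is negative definite, has an inverse of norm at most $\kappa$. This is (b).

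For the last assertion, suppose that $\sum_{i\in J}\theta_i=0$ and $\sum_{i\in J}\theta_i\nabla_yc_i=0$. Then (a) gives $\theta^Ta=0$ for all $a$, so $\theta=0$. Thus $J$ is independent. By (2.1) we have $E=T_J$, and (b) shows that $J$ is basic. □

The next lemma will supply the extra hypothesis of Lemma 4.1. It uses a test familiar from sensitivity analysis [5], in which a perturbation of order $t^2$ permits a displacement of order $t$.

LEMMA 4.3. *Let $\sigma(p)=0$ and $M(p)=\{\bar y\}\subset\operatorname{int}B$. Suppose that there are finitely many Lipschitz maps such that, at every $p'$ near $p$, one of them takes a value in $M(p')$. Then for every $\alpha\in A(p,\bar y)$,*

$$\sigma(p+a)\le\alpha^Ta+O(\|a\|^2)\quad\text{as } a\to0 \text{ in }\mathbb R^{q+1}, \tag{4.4}$$

*and $H(p,\bar y,\alpha)$ is negative semidefinite on $Z(p,\bar y)$.*

*Proof.* By upper semicontinuity of $M$, only maps with the value $\bar y$ at $p$ can give maximizers for $p'$ near $p$. Hence there is $y\in M(p+a)$ with $\|y-\bar y\|=O(\|a\|)$. Then

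$$\sigma(p+a)\le\sum_i\alpha_ic_i(p,y)+\alpha^Ta=\alpha^Ta+O(\|a\|^2).$$

Given $\zeta\in Z(p,\bar y)$ and small $t>0$, take $a_i:=-\frac12t^2\zeta^T\nabla^2_{yy}c_i(p,\bar y)\zeta$. Taylor's formula gives

$$\sigma(p+a)\ge\gamma(p+a,\bar y+t\zeta)\ge-o(t^2).$$

Comparison with (4.4) yields $\zeta^TH(p,\bar y,\alpha)\zeta\le0$. □

PROPOSITION 4.1. *If $Dy$ is bounded on the regular parameters in some neighborhood of $0\in\mathcal P$, then (R) holds.*

*Proof.* Fix $\bar y\in Y_0$. Call $p$ *generic* if $I(p,y)$ is independent for every $y$. By (F2), the generic parameters are dense.

*Step 1.* There are open neighborhoods $W$ of $0$ and $V$ of $\bar y$ with the following property: if $p\in W$ is generic and $y\in M(p)\cap V$, then $y=y_J(p)$ for some $J$ that is basic at $(0,\bar y)$.

Otherwise take counterexamples $p_\nu\to0$, $y_\nu\to\bar y$, with $J=I(p_\nu,y_\nu)$ constant. By (F1), the triples $(J,\alpha_\nu,T_J(p_\nu,y_\nu))$ satisfy the hypotheses of Lemma 4.1. By Lemma 4.2 they satisfy (a) and (b), and so does their limit along a subsequence. Thus $J$ is basic at $(0,\bar y)$. Lemma 2.2 now gives $y_\nu=y_J(p_\nu)$ for large $\nu$ in the subsequence, a contradiction.

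We shrink $W$ so that the finitely many maps $y_J$ are Lipschitz on $W$.

*Step 2.* For every $\alpha\in A(0,\bar y)$, the matrix $H(0,\bar y,\alpha)$ is negative semidefinite on $Z(0,\bar y)$.

Let $p\in W$ be the tuple with all components equal to $-\rho\|y-\bar y\|^2$, where $\rho>0$ is small. Then $\sigma(p)=0$ and $M(p)=\{\bar y\}$, so $M(p')\subset V$ for $p'$ near $p$. By Step 1, $M(p')$ contains one of the points $y_J(p')$ if $p'$ is generic. By density and closedness of the graph of $M$, the same holds for every $p'$ near $p$. Apply Lemma 4.3 and let $\rho\downarrow0$.

*Step 3.* By Step 2, every admissible triple at $(0,\bar y)$ satisfies the hypotheses of Lemma 4.1. By Lemma 4.2, its set $J$ is basic. We deduce (R1) and (R2) for a critical set $J$ supporting a multiplier $\alpha$. Write $I=I(0,\bar y)$.

If $|I|\ge k+1$, enlarge $J$ within $I$ to a set $J'$ with $k+1$ elements. The triple $(J',\alpha,\{0\})$ is admissible. So $J'$ is independent, and hence so is $J$.

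If $|I|\le k$, take an admissible triple $(J',\alpha',E')$ from Lemma 2.1. We have

$$\dim(E'\cap T_I)\ge(k+1-|J'|)-(|I|-|J'|)=k+1-|I|.$$

So $(I,\alpha',E)$ is admissible for a suitable subspace $E\subset E'\cap T_I$. Thus $I$ is independent, and hence so is $J$. This proves (R1).

Finally, suppose that $H(\alpha^J)$ has no positive eigenvalue on $T_J$. Then $(J,\alpha^J,T_J)$ is admissible by (2.1), so $J$ is basic. This proves (R2). □

For a $C^\infty$ map $P:\mathbb R^{n-1}\to\mathcal P$ with $P(0)=0$, consider the parametrization of (1.2), with reference point $0$, given by

$$\tilde c_i(x,y):=c_i(x_0,y)+P(u)_i(y)-t,\qquad x=(u,t)\in\mathbb R^{n-1}\times\mathbb R. \tag{4.5}$$

If $P$ is the identity of $\mathcal P$, we call (4.5) the *quadratic parametrization*. It is polynomial whenever the data of (1.2) are.

THEOREM 4.2. *Suppose that (A1) and (A2) hold and that (R) fails. Then the quadratic parametrization is not reducible at $0$, and its feasible set does not have a piecewise $C^{1,1}$ boundary at $0$. Both conclusions also hold for (4.5) with $n=2$ and a suitable $C^\infty$ curve $P$.*

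*Proof.* Consider (4.5) with an arbitrary $P$, and put $s(u):=\sigma(P(u))$. By (3.1), the boundary of the feasible set is the graph of the locally Lipschitz function $s$. On the open set $\Omega:=\{u \mid P(u)\text{ is regular}\}$, the function $s$ is $C^2$ and $\eta(u):=y(P(u))$ is $C^1$. We use twice the fact that if finitely many relatively closed sets cover an open set, then the union of their interiors is dense in it.

Suppose first that the problem is reducible, with maps $y_\ell$. Let $u\in\Omega$ be near $0$. For $t$ slightly below $s(u)$ the point $(u,t)$ is infeasible. So for some $\ell$ we have $y_\ell(u,t)\in B$ and $\gamma(P(u),y_\ell(u,t))\ge t$. Letting $t\uparrow s(u)$, we obtain

$$\eta(u)=y_\ell(u,s(u))\quad\text{for some }\ell.$$

Thus, on a dense open subset, $\eta$ locally coincides with one of finitely many Lipschitz maps. By continuity, $D\eta$ is bounded on $\Omega$ near $0$.

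Suppose next that the boundary is covered by the zero sets of $C^{1,1}$ functions $\varphi_\ell$ with nonvanishing gradients. On an open subset of $\Omega$ where $\varphi_\ell(u,s(u))\equiv0$, we have $\nabla_u\varphi_\ell=-\partial_t\varphi_\ell\,\nabla s$. Near $0$, $\nabla s$ is bounded and $\|\nabla\varphi_\ell\|$ is bounded away from zero. Hence $|\partial_t\varphi_\ell|$ is uniformly bounded away from zero on such sets. There $\nabla s=-\nabla_u\varphi_\ell/\partial_t\varphi_\ell$ is locally Lipschitz with a uniform constant. By density and continuity, $\nabla^2s$ is bounded on $\Omega$ near $0$.

Since (R) fails, Proposition 4.1 and (4.2) provide regular $p_\nu\to0$ with

$$\|Dy(p_\nu)\|\to\infty,\qquad\|\nabla^2\sigma(p_\nu)\|\to\infty.$$

This proves both conclusions for the quadratic parametrization.

For $n=2$ we join short segments into a smooth curve, as in the curve lemmas of [12]. After passing to a subsequence, we have $\|p_\nu\|\le\nu^{-\nu}$ and can choose $\delta_\nu\in\mathcal P$ with $\|\delta_\nu\|\le\nu^{-\nu}$ such that

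$$\|Dy(p_\nu)\delta_\nu\|\ge\nu\quad(\nu\text{ even}),\qquad |\delta_\nu^T\nabla^2\sigma(p_\nu)\delta_\nu|\ge\nu\quad(\nu\text{ odd}).$$

Let $\chi\in C^\infty(\mathbb R)$ equal $1$ near $0$ and vanish outside $[-\frac14,\frac14]$. Define

$$P(u):=\sum_{\nu\ge1}\chi(2^\nu u-1)\big(p_\nu+(u-2^{-\nu})\delta_\nu\big).$$

The terms have disjoint supports, and the $j$th derivative of the $\nu$th term is $O(2^{j\nu}\nu^{-\nu})$. So $P$ is $C^\infty$ and $P(0)=0$. Near $u=2^{-\nu}$ we have $P(u)=p_\nu+(u-2^{-\nu})\delta_\nu$. Hence both $\eta'$ and $s''$ are unbounded on $\Omega$ near $0$. □

COROLLARY 4.1. *Under (A1) and (A2), the following statements about problem (1.2) are equivalent.*

(i) *Condition (R) holds.*

(ii) *Every parametrization is reducible, with index maps of class $C^{r-1}$.*

(iii) *Every parametrization with two state variables is reducible.*

(iv) *The quadratic parametrization is reducible.*

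(v) *The feasible set of the quadratic parametrization has a piecewise $C^{1,1}$ boundary.*

*Proof.* By Theorem 4.1, (i) implies (ii), and hence (iii) and (iv). It also implies (v), since the boundary is covered by the $C^2$ graphs $t=z_\beta(p)$. By Theorem 4.2, each of (iii)–(v) implies (i). □

*Remark 4.1.* Any hypothesis on (1.2) alone that guarantees reducibility therefore implies (R). This includes hypotheses involving derivatives of higher order, convexity or polynomial data.

*Remark 4.2.* Condition (R) persists at feasible points $x$ near $x_0$ that have active indices. To see this, apply Theorem 4.1 to the family $c_i(x,y)+p_i(y)-t$ with state variables $(x,p,t)$. Then fix $x$ and use the implication (iv) ⇒ (i).

## 5. The Optimal Value Function and Second-Order Optimality Conditions

Let $v(x):=\sup_{y\in Y(x)}g(x,y)$. We call $v$ *piecewise $C^r$* (or *piecewise $C^{1,1}$*) if, near the reference point, it is a continuous selection of finitely many functions of that class. Recall that the Mangasarian–Fromovitz constraint qualification (MFCQ) holds at $\bar y\in Y_0$ if and only if $\alpha_0>0$ for all $\alpha\in A(x_0,\bar y)$.

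Part (ii) of the next theorem concerns reduction in the classical sense, that is, to an ordinary nonlinear program.

THEOREM 5.1. *Suppose that (A1) and (A2) hold.*

(i) *Let MFCQ hold at every point of $Y_0$. Then $v$ is piecewise $C^{1,1}$ for every parametrization of (1.2) if and only if (R) holds. In that case $v$ is piecewise $C^r$, and all lower level maximizers lie on finitely many $C^{r-1}$ branches.*

(ii) *For every parametrization of (1.2) the function $v$ is locally the maximum of finitely many $C^{1,1}$ functions if and only if LICQ and (R2) hold at every point of $Y_0$.*

*Proof.* (i) Let (R) hold. By MFCQ, $v$ is continuous near $x_0$ [4]. Replace $g$ by $g-t$, and regard $(x,t)$ as the state variable. The definitions give $\sigma(x,v(x))=0$, and every lower level maximizer $y$ at $x$ belongs to $M(x,v(x))$. By Theorem 4.1,

$$y=y_\beta(x,v(x)),\qquad z_\beta(x,v(x))=0 \tag{5.1}$$

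for some basic pair $\beta=(\bar y,J)$. By (2.3) and MFCQ, $\partial_tz_\beta(x_0,0)=-\alpha^J_0<0$. So the equation $z_\beta(x,t)=0$ defines a $C^r$ function $t=v_\beta(x)$. Thus $v(x)=v_\beta(x)$ and $y=y_\beta(x,v_\beta(x))$.

Conversely, let $v$ be a continuous selection of $C^{1,1}$ functions $v_\ell$ for the quadratic parametrization. Write $x=(\tau,x')$, where $\tau$ is the constant coefficient of $p_0$. Then $v(\tau,x')=\tau+v(0,x')$. The boundary of the feasible set lies in $\{v=0\}$, and hence in the union of the sets $\{\tau+v_\ell(0,x')=0\}$. Corollary 4.1 gives (R). This argument does not use MFCQ.

(ii) Let LICQ and (R2) hold. As noted in Section 3, (R1) then holds too. For a basic pair $\beta=(\bar y,J)$ consider the problem

$$\text{Maximize } g(x,y)\ \text{ subject to }\ h_j(x,y)=0\ \ (j\in J\setminus\{0\}),\quad h_j(x,y)\le0\ \ (j\notin J). \tag{5.2}$$

At $(x_0,\bar y)$ it satisfies LICQ and SSOSC, because $H(\alpha^J)$ is negative definite on $T_J$. Under these two conditions there is a locally unique Karush–Kuhn–Tucker pair, which depends Lipschitz continuously on $x$ [16]. Its objective value $w_\beta(x)$ has the $x$-gradient of the Lagrangian as its gradient [9], so $w_\beta$ is $C^{1,1}$. Feasible points of (5.2) near $\bar y$ lie in $Y(x)$, and hence $w_\beta\le v$.

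By (5.1) and (2.2), every lower level maximizer is a Karush–Kuhn–Tucker point of one of the problems (5.2). Its multipliers $\alpha_j/\alpha_0$ are close to the reference ones. Local uniqueness gives $v=\max_\beta w_\beta$.

Conversely, let $v$ be such a maximum for every parametrization. The converse argument in (i) gives (R). It remains to prove LICQ at a point $\bar y\in Y_0$. We use the parametrization by $p\in\mathcal P$.

Let $I':=I(x_0,\bar y)\setminus\{0\}$ and $b_j:=\nabla_yc_j(x_0,\bar y)$. Choose $K$ such that

$$\pi_j(y):=b_j^T(y-\bar y)+K\|y-\bar y\|^2\ge c_j(x_0,y)\qquad(y\in B,\ j\in I').$$

For small $\rho>0$ and $\varepsilon\ge0$ define $p$ by

$$p_0(y):=-\rho\|y-\bar y\|^2-\varepsilon\sum_{j\in I'}\pi_j(y),\qquad p_j:=0\quad(j\ge1).$$

Since $\pi_j\ge0$ on $Y(x_0)$, we have $v(p)=\sigma(p)=0$ and $M(p)=\{\bar y\}$. By Theorem 4.1 and Lemma 4.3, inequality (4.4) holds at $p$.

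For $u\in\mathbb R^q$ put $w(u):=v(p+(0,u))$. This is a finite maximum of $C^1$ functions. So $w(u)=O(\|u\|)$, and $w(u)\ge\mu^Tu-o(\|u\|)$ for some $\mu\in\mathbb R^q$. Also $\sigma(p+(-w(u),u))=0$. Hence (4.4) gives, for each $\alpha\in A(p,\bar y)$,

$$0\le\sum_{j=1}^q(\alpha_j-\alpha_0\mu_j)u_j+o(\|u\|).$$

Thus $\alpha_j=\alpha_0\mu_j$ for all $j\ge 1$. In other words, the lower level problem at $p$ has exactly one Lagrange multiplier at $\bar y$.

Let $\bar\mu$ be this multiplier for $\varepsilon=0$. For $\varepsilon>0$, the numbers $\bar\mu_j+\varepsilon$, $j\in I'$, form a Lagrange multiplier that is positive on all active constraints. It can be unique only if the vectors $b_j$, $j\in I'$, are linearly independent. □

We finally derive optimality conditions. Following [17], with $\sigma$ in place of $v$, consider

$$\psi(x):=\max\{f(x)-f(x_0),\ \sigma(x)\}.$$

By (3.1), a local minimizer $x_0$ of (1.1) is a local minimizer of $\psi$. In the other direction, the second-order growth condition

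$$\psi(x)\ge c\|x-x_0\|^2\quad\text{for some } c>0 \text{ and all } x \text{ near } x_0 \tag{5.3}$$

implies that $f(x)\ge f(x_0)+c\|x-x_0\|^2$ for all $x\in S$ near $x_0$.

A *selection* $\iota$ assigns to each basic pair $\beta=(\bar y,J)$ an element $\iota(\beta)\in I(x_0,\bar y)$. Let $\mathcal F_\iota$ be the finite family consisting of $f-f(x_0)$ and the functions $c_{\iota(\beta)}(\cdot,y_\beta(\cdot))$. All of them vanish at $x_0$. Put

$$\begin{aligned}
C_\iota&:=\{d \mid d^T\nabla F(x_0)\le0,\ F\in\mathcal F_\iota\},\\
\Lambda_\iota&:=\Big\{\lambda\ge0 \;\Big|\; \sum_{F\in\mathcal F_\iota}\lambda_F=1,\ \sum_{F\in\mathcal F_\iota}\lambda_F\nabla F(x_0)=0\Big\},\\
Q_\iota(d)&:=\sup_{\lambda\in\Lambda_\iota}\ \sum_{F\in\mathcal F_\iota}\lambda_F\,d^T\nabla^2F(x_0)d,\qquad \sup\emptyset:=-\infty.
\end{aligned}$$

THEOREM 5.2. *Suppose that (A1) holds with $r\ge3$, that (A2) and (R) hold, and that $f$ is $C^2$.*

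(i) *If $x_0$ is a local minimizer of (1.1), then $Q_\iota(d)\ge0$ for all selections $\iota$ and all $d\in C_\iota$.*

(ii) *Condition (5.3) holds if and only if $Q_\iota(d)>0$ for all selections $\iota$ and all $d\in C_\iota\setminus\{0\}$.*

*Proof.* For $x$ near $x_0$, the inner minimum in (4.1) may be restricted to $i\in I(x_0,\bar y)$. Distributing the maximum over the minima gives

$$\psi=\min_\iota\psi_\iota,\qquad\psi_\iota:=\max_{F\in\mathcal F_\iota}F.$$

So $\psi$ has a local minimum, or second-order growth, at $x_0$ if and only if every $\psi_\iota$ does. Each $\psi_\iota$ is a maximum of finitely many $C^2$ functions vanishing at $x_0$. For such a function it is classical that $Q_\iota\ge0$ on $C_\iota$ is necessary for a local minimum, and that $Q_\iota>0$ on $C_\iota\setminus\{0\}$ is equivalent to second-order growth [2, Chapter 3]. □

*Remark 5.1.* In contrast to [17], the lower level Lagrange multipliers in Theorem 5.2 need not exist or be unique. On the other hand, [17] covers problems that violate (R), so neither result contains the other.

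## 6. Examples

In all examples $B$ is a sufficiently large ball, $x_0=0$ and $Y_0=\{0\}$.

EXAMPLE 6.1. For $\theta>-1$ consider the lower level problem in $\mathbb R^3$ with

$$g=-y_3,\quad h_1=y_1,\quad h_2=y_2,\quad h_3=y_1^2+2\theta y_1y_2+y_2^2-y_3,\quad h_4=y_3-16.$$

For every $\theta>-1$, LICQ and the usual second-order sufficient condition hold. The critical sets are the subsets of $\{0,1,2,3\}$ that contain $\{0,3\}$. On $T_{\{0,3\}}=\{\zeta \mid \zeta_3=0\}$ we have

$$\zeta^TH\zeta=-(\zeta_1^2+2\theta\zeta_1\zeta_2+\zeta_2^2),$$

and the other three critical sets are basic. Hence SSOSC holds only for $\theta<1$, whereas (R) holds exactly for $\theta\ne1$.

For $\theta>1$, Theorem 5.1(ii) reduces every parametrization to an ordinary nonlinear program, although the active index can split. For instance, $g=-y_3-2x_1y_1-2x_2y_2-x_3$ gives, near $0$,

$$v(x)=\max\{\max(x_1,0)^2,\ \max(x_2,0)^2\}-x_3.$$

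There are two maximizers when $x_1=x_2>0$.

The value $\theta=1$ gives the lower level problem of [17, Example 5.1]. The parametrization used there is $g=x_2-y_3$, $h_1=y_1-x_1$, $h_2=y_2-x_1$. It is reducible in the sense of Definition 1.1, with the index maps $(0,0,0)$ and $(x_1,x_1,4x_1^2)$. By Theorem 4.2, this depends on the particular parametrization.

To see the failure explicitly, keep these constraints and take

$$g=x_2-y_3-x_3y_1^2+2x_4y_1.$$

In the region $x_1>0$, $x_3>0$, $|x_4|<x_1x_3$, the unique maximizer is $(x_4/x_3,-x_4/x_3,0)$, and $v(x)=x_2+x_4^2/x_3$. So the boundary of $S$ has unbounded curvature on open pieces that accumulate at $0$.

EXAMPLE 6.2. Let $k=2$ and

$$g=-y_2,\quad h_1=\theta y_1^2-y_2,\quad h_2=y_1-y_2,\quad h_3=-y_1-y_2,\quad h_4=\|y\|^2-1.$$

MFCQ holds, and the Lagrange multipliers form a segment. The critical sets are $\{0,1\}$, $\{0,1,2\}$, $\{0,1,3\}$ and $\{0,2,3\}$, and all are independent. Only $T_{\{0,1\}}$ is nontrivial, and there $\zeta^TH\zeta=-\theta\zeta_1^2$.

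Thus $v$ is piecewise smooth for every parametrization if and only if $\theta\ne0$. This includes $\theta<0$, where SSOSC fails for the multiplier supported on $h_1$. For $\theta=0$ condition (R) fails, although $g$ decreases at a linear rate along the feasible set.

EXAMPLE 6.3. Let $k=2$, $g=y_1+x_2$ and $h_1=\|y\|^2-x_1$. The lower level problem at $x_0$ has no Lagrange multiplier. The set

$$S=\{x \mid x_1<0\}\cup\{x \mid x_1\ge0,\ x_2\le-\sqrt{x_1}\}$$

is not closed, and the maximizer $(\sqrt{x_1},0)$ is not Lipschitz. Nevertheless, both critical sets $\{1\}$ and $\{0,1\}$ are basic, so (R) holds. The smooth index maps of Theorem 4.1 are $(0,0)$ and $(\eta(x),0)$, where $\eta(x)$ is the solution near $0$ of $\eta+x_2=x_1-\eta^2$.

For comparison, consider the lower level problem with

$$g=-\|y\|^2,\quad h_1=y_1,\quad h_2=y_1+y_2^2,\quad h_3=\|y\|^2-1.$$

It is convex, with a strongly concave objective, a Slater point and a unique Lagrange multiplier. But the critical set $\{0,1,2\}$ is not independent. By Theorem 4.2, this problem has a polynomial parametrization that is not reducible.
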